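# Walking a Little Closer: The Price of Precision in (k, δ)-Anonymous Moving Objects Databases

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A database of trajectories is $(k,\delta)$-anonymous if each trajectory belongs to a set of $k$ trajectories that stay within distance $\delta$ of one another. The threshold $\delta$ models the imprecision of the positioning system, and it decreases when that system improves. In this paper we ask how much additional space translation is needed when $\delta$ becomes $(1-\varepsilon)\delta$. If the anonymity sets are disjoint, or if $k=2$, a distortion of $\varepsilon\delta$ per point is enough. The definition, however, lets anonymity sets overlap, and this changes the answer.

Consider databases of at most $n$ trajectories over $m$ common timestamps, with $k\ge3$ and $n\ge k/\varepsilon$. We prove that the worst-case increase of the minimum mean distortion is
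$$\Theta\big(\delta\cdot\min\{1,\ \varepsilon^{1/2}h^{1/4}\}\big),\qquad h=\min\{m,\ \log_2(2n/k)\},$$
with absolute constants. The upper bound comes from a randomized algorithm, which runs in expected polynomial time when the old anonymity sets are given. The lower bound holds for every space translation, including those that form new anonymity sets.

## I. INTRODUCTION

A recorded position is only an estimate of where a moving object was. Abul, Bonchi and Nanni [1] proposed to use this fact for privacy. Their notion of $(k,\delta)$-anonymity asks each published trajectory to travel in a group of $k$, up to the uncertainty $\delta$. Points are translated in space until this holds, and the larger $\delta$ is, the less they have to move.

As an example, consider an operator who holds a $(k,\delta)$-anonymous database and learns that positions are one percent more accurate than was assumed. One would expect that moving each point by about $\delta/100$ restores the guarantee. This is true for the output of the algorithm NWA of [1], which consists of disjoint clusters that can be contracted separately. But in the problem as [1] defines it, a trajectory may belong to several anonymity sets. Contracting one set then stretches its neighbours, and small corrections add up along chains of sets.

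In this paper we determine the worst-case cost of such a change, which we call the *price of precision*. For $k\ge3$ and large databases it grows as the square root of the change in $\delta$ and as the fourth root of the number of timestamps. In particular, on suitable databases with long trajectories, an arbitrarily small relative gain in precision costs as much, up to a constant factor, as giving up uncertainty altogether.

## II. RELATED WORK AND OUR CONTRIBUTION

The paper [1] introduces $(k,\delta)$-anonymity, states that minimum-distortion space translation is NP-hard, and measures the distortion of NWA experimentally for several values of $\delta$. The method is extended in [2], and later work is surveyed in [3]. Trujillo-Rasua and Domingo-Ferrer [4] show that for $\delta>0$ the notion does not imply trajectory $k$-anonymity. Our results concern its cost only, and make no claim about the protection it gives. Moving objects so that their proximity graph acquires a given property is studied, from the point of view of algorithms and complexity, in [5], [6]. We know of no earlier bound on how the optimal distortion depends on $\delta$ when anonymity sets overlap.

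The closest mathematical work is on random partitions. In dimension $q$ there are partitions into cells of diameter $\Delta$ that separate two points at unit distance with probability $O(\sqrt q/\Delta)$. This is optimal for the Euclidean norm [7] and for the maximum norm [8]; see also the spherical cubes of [9]. These results suggest the exponent $1/4$, but they leave two difficulties.

First, an anonymity set is lost when any one of its members is cut off, so a direct use of these partitions gives a bound that grows with $k$. We remove the dependence on $k$ by letting a few trajectories stand in for the lost members.

Second, a lower bound for partitions says nothing about translations, which need not follow a partition. A translation can also split a trajectory shared by many sets, by moving other trajectories onto it. We therefore construct a graph of *bounded degree* which, after the deletion of any small constant fraction of its edges, still has long monotone paths at many timestamps.

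Our partition uses correlated sampling [10] in the Poisson form of [11]. The lower bound uses the familiar device of replacing vertices by expanders [12], and a pruning argument in the spirit of [13].

Section III states the problem and the main theorem, and Section IV discusses the simple techniques. Sections V and VI prove the upper and the lower bound.

## III. PROBLEM DEFINITION

As in [1], all trajectories have the same $m$ timestamps and are linear in between. A trajectory is thus a vector $\tau\in(\mathbb R^2)^m$. A database is an indexed family of trajectories, which may coincide. We write
$$\|\tau\|_1=\frac1m\sum_t|\tau[t]|,\qquad \|\tau\|_2=\Big(\frac1m\sum_t|\tau[t]|^2\Big)^{1/2},\qquad \|\tau\|_\infty=\max_t|\tau[t]|,$$
so that $\|\tau\|_1\le\|\tau\|_2\le\|\tau\|_\infty$.

*Definition 1 (Anonymity [1]):* Trajectories $\tau,\tau'$ are *co-localized* if $\|\tau-\tau'\|_\infty\le\delta$. A *$(k,\delta)$-anonymity set* consists of at least $k$ pairwise co-localized trajectories. A database is *$(k,\delta)$-anonymous* if each trajectory belongs to such a set. □

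*Definition 2 (Distortion):* A translation of $D$ replaces each $\tau$ by some $\tau'$. Its *mean distortion* is $\frac1{|D|}\sum_\tau\|\tau-\tau'\|_1$, which is the total distortion of [1] divided by the number of points. We write $\mathrm{opt}_k(D,\delta)$ for the least mean distortion that makes $D$ $(k,\delta)$-anonymous. □

*Problem 1 (Price of precision):* For $0<\varepsilon\le1$, determine
$$\omega_k(n,m,\varepsilon)=\sup_D\ \frac{\mathrm{opt}_k(D,(1-\varepsilon)\delta)-\mathrm{opt}_k(D,\delta)}{\delta},$$
where $D$ has $m$ timestamps and $k\le|D|\le n$. □

By scaling we take $\delta=1$ in all proofs. By the triangle inequality, the supremum is unchanged if $D$ ranges only over $(k,1)$-anonymous databases.

***Theorem 1:*** *Let $h=\min\{m,\log_2(2n/k)\}$. There are absolute constants $c,C>0$ such that, for all $k\ge3$, $m\ge1$, $0<\varepsilon\le1$ and $n\ge k/\varepsilon$,*
$$c\,\min\{1,\varepsilon^{1/2}h^{1/4}\}\ \le\ \omega_k(n,m,\varepsilon)\ \le\ C\,\min\{1,\varepsilon^{1/2}h^{1/4}\}.$$
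*The upper bound holds for all $n\ge k$.*

Taking $m=\lceil\varepsilon^{-2}\rceil$ and $n=k2^m$ gives $\omega_k\ge c$. So for $k\ge3$ the optimal distortion has no modulus of continuity in $\delta$ that is valid for all databases.

Proposition 1 of [1] identifies anonymity sets with sets contained in a tube of radius $\delta/2$. The tube condition is in fact stronger, since an equilateral triangle of side $\delta$ needs radius $\delta/\sqrt3$. We use Definition 1, but the proof of Theorem 1 applies unchanged to the tube condition.

## IV. TECHNIQUES FOR REDUCING THE THRESHOLD

### A. Contraction

To *contract* a set towards a trajectory $o$ is to replace each member $\tau$ by $(1-\varepsilon)\tau+\varepsilon o$. This multiplies all distances in the set by $1-\varepsilon$.

*Proposition 1:* If $D$ is a disjoint union of $(k,\delta)$-anonymity sets, then $\mathrm{opt}_k(D,(1-\varepsilon)\delta)\le\varepsilon\delta$. Moreover, $\varepsilon/2\le\omega_2(n,m,\varepsilon)\le\varepsilon$.

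PROOF. For the first claim, contract each set towards one of its members. For $k=2$, the co-localization graph has no isolated vertex, so a minimal edge cover splits it into disjoint stars. Contract each star towards its centre. Two stationary objects at distance 1 give the lower bound. □

### B. Collapse

Let $D$ be $(k,1)$-anonymous. For each $v\in D$ fix an anonymity set $Q_v\ni v$ of size exactly $k$. Choose a maximal set $P$ of *pivots* such that the sets $Q_p$, $p\in P$, are disjoint. Then $|P|\le n/k$.

Give each $v$ a pivot $g(v)$ such that $Q_v$ meets $Q_{g(v)}$, with $g(v)=p$ whenever $v\in Q_p$. All members of $Q_{g(v)}$ are within distance 2 of $v$. Moving each $v$ onto $g(v)$ therefore gives a $(k,0)$-anonymous database, and proves $\omega_k\le2$.

## V. THE SHRINK ALGORITHM

Our algorithm, SHRINK, cuts the database into cells, repairs the anonymity sets that were cut, and contracts each cell. Let $D$ be $(k,1)$-anonymous. Since the bound increases with $n$, we may take $n=|D|$. By Section IV-B we may assume
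$$\theta:=\varepsilon^{1/2}h^{1/4}<1.$$
In this section, distances between trajectories are in $\|\cdot\|_\infty$ unless another norm is shown.

### A. Pre-processing

We map the pivots into $\mathbb R^q$, with $q=O(h)$, so that each $\|\cdot\|_2$-distance is multiplied by a factor in $[1,2]$. A scaled identity achieves $q=2m$, and the Johnson–Lindenstrauss lemma [14] achieves $q=O(\log(2|P|))$. Let $x_v$ be the image of $g(v)$, and put
$$B_v=\{u\in D:\|u-v\|_\infty\le3\}.$$
For $u\in B_v$ we have $|x_u-x_v|\le2(2+3+2)=14$.

### B. Clustering

Let $\sigma=14/\theta$, and let $\varphi$ be the density of $N(0,\sigma^2I_q)$. Draw a unit-intensity Poisson process on $\mathbb R^q\times(0,\infty)$. A trajectory $v$ gives the point $(c,y)$ the *score* $y/\varphi(c-x_v)$.

List the points by increasing score, with scores $T_1<T_2<\cdots$ and locations $c_1,c_2,\dots$. By the mapping theorem, the $T_j$ form a unit-rate Poisson process on $(0,\infty)$. The $c_j$ are independent $N(x_v,\sigma^2I_q)$ vectors, independent of the $T_j$.

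The *label* of $v$ is $\ell(v)=c_1$, and its *margin* is $\mu(v)=\ln(T_2/T_1)$. The ratio $T_1/T_2$ is uniform on $(0,1)$ and independent of $(T_j)_{j\ge2}$. Hence $\mu(v)$ is exponential with mean 1.

Given the process, *mark* each $v$ independently with probability $\min\{1,\theta^2/\mu(v)^2\}$. Overall, $v$ is marked with probability at most $2\theta$.

A set $Q$ is *compensated at $v$* if its marked members with label $\ell(v)$ are at least as many as its members with other labels.

*Lemma 1:* Every fixed $Q\subseteq B_v$ is compensated at $v$ with probability $1-O(\theta)$, whatever its size.

PROOF. Let $u\in Q$ and $\rho=|x_u-x_v|/\sigma\le\theta$. The score that $u$ gives to the $j$-th point of $v$'s list is $T_j\exp(\rho^2/2-\rho G_j)$, where the $G_j$ are independent standard Gaussians. Call $u$ *steady* if
$$\rho|G_j-G_1|<\ln(T_j/T_1)\quad\text{for all } j\ge2.$$
A steady $u$ has $\ell(u)=\ell(v)$ and $\mu(u)\le2\mu(v)$.

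Condition on $\mu(v)=\lambda\theta$ with $\lambda\ge1$. We have $\ln^2(T_j/T_1)\ge\mu(v)^2+\ln^2(T_j/T_2)$. So, given the $T_j$, the probability that $u$ is not steady is at most
$$2\sum_{j\ge2}e^{-\ln^2(T_j/T_1)/(4\theta^2)}\le2e^{-\lambda^2/4}\sum_{j\ge2}e^{-\ln^2(T_j/T_2)/4}.$$
The last sum is independent of $\mu(v)$ and has finite mean $1+2\int_1^\infty e^{-(\ln^2y)/4}dy$. Thus $u$ is unsteady with probability $O(e^{-\lambda^2/4})$.

If $|Q|\le\lambda^4$, all members are steady except with probability $O(\lambda^4e^{-\lambda^2/4})=O(\lambda^{-2})$.

If $|Q|>\lambda^4$, Markov's inequality shows that at most $|Q|/(16\lambda^2)$ members are unsteady, except with probability $O(\lambda^{-2})$. Each steady member is marked with probability at least $1/(4\lambda^2)$. The number of marked steady members then has mean at least $|Q|/(8\lambda^2)\ge\lambda^2/8$. By Chebyshev's inequality it reaches half its mean, except with probability $32/\lambda^2$.

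In both cases compensation fails with conditional probability $O(\lambda^{-2})$. The density of $\mu(v)$ is at most 1, so the total failure probability is at most $\theta+\theta\int_1^\infty O(\lambda^{-2})\,d\lambda=O(\theta)$. □

Let $o(v)$ be the mean of $g(u)$ over all $u$ with label $\ell(v)$, and put $r_v=\|g(v)-o(v)\|_2$. The variance of a finite set increases with its pairwise distances, and the mean minimizes the sum of squared distances. Hence $\sum_vr_v^2\le\sum_v|x_v-\ell(v)|^2$, whose expectation is $nq\sigma^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_v\varepsilon r_v\le\varepsilon n\sigma\sqrt q=O(\theta n).\tag{1}$$

Call $v$ *safe* if $Q_v$ and $B_v$ are both compensated at $v$ and $\varepsilon r_v\le1$. Let $U$ be the number of unsafe trajectories and $Y$ the number of marked ones. Lemma 1 and (1) give
$$\mathbb E\,U=O(\theta n),\qquad\mathbb E\,Y\le2\theta n.\tag{2}$$

### C. Space Translation

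Each trajectory $u$ has its *own slot*, and a marked $u$ also has a *spare slot*. Both are located at $u$ and have the *target* $(1-\varepsilon)u+\varepsilon o(u)$.

For safe $v$ we form a set $A_v$ of exactly $k$ slots. It contains the own slots of the members of $Q_v$ with label $\ell(v)$, completed by spare slots of those members. Compensation makes this possible. The targets of $A_v$ are pairwise within distance $1-\varepsilon$.

It remains to fill the spare slots with real trajectories. At any moment of Algorithm 1, a trajectory is *free* if its own slot lies in no active set. A free trajectory stays free.

**Algorithm 1** SHRINK

```
Input:  D, ε, the sets Q_v
Output: a (k, 1−ε)-anonymous translation of D
1: compute pivots, labels and marks; activate A_v for every safe v
2: while some spare slot y of an active set is unassigned do
3:     if a free, unassigned trajectory is within distance 8 of y
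4:         then assign it to y
5:         else deactivate one active set that contains y
6: for each slot of an active set, place at its target its owner
       (own slot) or the trajectory assigned to it (spare slot)
7: while some Q_v has no placed member, place all of Q_v at v
8: move each remaining v onto the new position of a placed member of Q_v
```

Each iteration of the first loop assigns a slot or deactivates a set, so the loop ends. Lines 6 and 7 create $(k,1-\varepsilon)$-anonymity sets, and line 8 adds coincident copies to them. The output is therefore $(k,1-\varepsilon)$-anonymous.

*Lemma 2:* At most $U+2Y$ trajectories become free.

PROOF. Initially only unsafe trajectories are free, and at most $Y$ trajectories are ever assigned. Call $v$ *wasteful* if the deactivation of $A_v$ frees a trajectory that is never assigned. A deactivation frees at most $k$ trajectories, so it suffices to show that at most $Y/k$ trajectories are wasteful.

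Let $v$ be wasteful. Then $A_v$ contains a spare slot, so some $u\in Q_v$ has $\ell(u)\ne\ell(v)$. The $k$ members of $Q_{g(u)}$ have label $\ell(u)$ and lie in $B_v$. Since $B_v$ is compensated at $v$, it contains at least $k$ marked trajectories.

Suppose that $v'$ is also wasteful and that $A_{v'}$ is deactivated later, because of the slot $y$. At that moment a free unassigned trajectory lies within distance 1 of $v$, but none lies within distance 8 of $y$. As $y$ is within distance 1 of $v'$, we get $\|v-v'\|_\infty>6$. So the sets $B_v$ of wasteful trajectories are disjoint, and the claim follows. □

PROOF OF THEOREM 1, UPPER BOUND. Consider a slot of $A_v$ located at $u$. Its target is at $\|\cdot\|_1$-distance $\varepsilon\|u-o(u)\|_1\le\varepsilon(2+r_u)$ from $u$. Since $o(u)=o(v)$, this distance is also at most $\varepsilon(3+r_v)\le4$.

A free trajectory thus moves, in $\|\cdot\|_1$, by at most 12 in line 6, by at most 1 in line 7, and by at most 13 in line 8. The sum of all displacements is at most
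$$\sum_u\varepsilon(2+r_u)+13(U+2Y).$$
By (1), (2) and $\varepsilon\le\theta$, its expectation is $O(\theta n)$. □

Only a small part of the Poisson process is needed. Put $\Phi(c)=\sum_{p\in P}\varphi(c-x_p)$. Ordered by $y/\Phi(c)$, the points form a stream of rate $|P|$, with locations drawn from the Gaussian mixture $\Phi/|P|$. By time $T$ the stream contains every point that has score at most $T$ for some pivot. All labels and margins are therefore known after $O(|P|\log(2|P|))$ points in expectation. With exact real arithmetic and sampling, SHRINK runs in expected polynomial time.

## VI. WORST-CASE EVALUATION

We now prove the lower bound for $k\ge3$. We first turn graphs into databases, and then choose the graphs.

### A. From Graphs to Databases

*Definition 3 (Layout):* Let $\Gamma=(V,E)$ have no isolated vertex. A *$\beta$-layout* gives a trajectory $\tau_v$ (a *hub*) to each vertex and a trajectory $\tau_e$ (a *tie*) to each edge, so that for every edge $e=uv$:

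- (L1) at each time, $\tau_u,\tau_v,\tau_e$ lie in a disk of diameter 1;
- (L2) each other hub or tie is at distance at least $4/3$ from $\tau_e$ on at least a fraction $\beta$ of the timestamps;
- (L3) each tie, with at most $1/\beta$ exceptions counting $\tau_e$, is at distance at least $7/3$ from $\tau_e$ on at least a fraction $\beta$ of the timestamps. □

Let $a=\lfloor k/3\rfloor\ge k/5$. The database $D_\Gamma$ has $a$ copies of each hub and $k-2a\ge a$ copies of each tie. It is $(k,1)$-anonymous and has at most $k|E|$ trajectories.

*Lemma 3:* Suppose that a translation of mean distortion $\eta$ makes $D_\Gamma$ $(k,1-\varepsilon)$-anonymous. Then there are a set of $O(\eta|E|/\beta^2)$ *broken* edges and real numbers $f_v[t]$ such that:

1. $\sum_{v,t}|f_v[t]|\le10\,\eta\,m|E|$;
2. if $uv$ is an unbroken edge and the first coordinate of $\tau_v[t]$ exceeds that of $\tau_u[t]$ by 1, then $f_v[t]\le f_u[t]-\varepsilon$.

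PROOF. Call a trajectory *displaced* if it moves by at least $\beta/6$ in $\|\cdot\|_1$. The number of these is $J\le6\eta k|E|/\beta$. The distance between two undisplaced trajectories cannot drop by $1/3$ on a fraction $\beta$ of the timestamps. So the translated database has two properties:

- by (L2), an undisplaced copy of $\tau_{uv}$ is co-localized with no undisplaced trajectory other than copies of $\tau_u,\tau_v,\tau_{uv}$;
- by (L3), any trajectory is co-localized with undisplaced copies of at most $1/\beta$ ties.

Declare $e$ broken if all copies of $\tau_e$ are displaced, or if some undisplaced copy is co-localized with at least $a/2$ displaced trajectories. At most $J/a+2J/(\beta a)=O(\eta|E|/\beta^2)$ edges are broken.

Let $z_v[t]$ be a median of the first coordinates at time $t$ of the translated copies of $\tau_v$. Let $f_v[t]$ be $z_v[t]$ minus the original first coordinate. At least $a/2$ copies move by at least $|f_v[t]|$ at time $t$, which gives item 1.

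Now let $uv$ be unbroken, and take an anonymity set of an undisplaced copy of $\tau_{uv}$. It has fewer than $a/2$ displaced members. There are exactly $k$ copies of $\tau_u,\tau_v,\tau_{uv}$, so the set misses fewer than $a/2$ of them. It therefore contains a strict majority of the copies of $\tau_u$, and also of $\tau_v$. Both medians lie in the range of its first coordinates, so $|z_u[t]-z_v[t]|\le1-\varepsilon$. This gives item 2. □

A *chain at time $t$* is a path of unbroken edges along which the first coordinate of the hubs increases by 1 at each step. Pair the vertices of a chain from its two ends. By item 2, a chain of $j$ vertices satisfies
$$\sum_{v\in\text{chain}}|f_v[t]|\ge\varepsilon\lfloor j^2/4\rfloor.\tag{3}$$

### B. Stationary Objects

Let $\Gamma$ be a path with $L=\lfloor\varepsilon^{-1/2}\rfloor$ edges. At all times, put the hubs at $(j,0)$ for $0\le j\le L$, and the ties at $(j+\frac12,\frac{(-1)^j}2)$ for $0\le j<L$. This is a $\frac15$-layout, and $|D_\Gamma|\le kL\le n$.

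If some edge is broken, then $\eta=\Omega(1/L)$. Otherwise the whole path is a chain at every time, and (3) and item 1 give $\eta=\Omega(\varepsilon L)$. In both cases $\eta=\Omega(\sqrt\varepsilon)$. This proves the lower bound when $h$ is at most any fixed constant.

### C. Moving Objects

Fix a sufficiently large constant $d$ such that $d-1$ is a prime congruent to 1 modulo 4. Implied constants below may depend on $d$, and $N$ is large in terms of $d$.

We use the non-bipartite Ramanujan graphs of [15]. They exist for an infinite sequence of orders $N$ with bounded consecutive ratios. Such a graph $H$ on $[N]$ is $d$-regular, has girth at least $\frac23\log_dN$, and all its eigenvalues but the largest have absolute value at most $2\sqrt d$. Let $\mathrm{adj}(X,Z)$ count the adjacent ordered pairs in $X\times Z$. The expander mixing lemma states that
$$\big|\mathrm{adj}(X,Z)-d|X||Z|/N\big|\le2\sqrt{d|X||Z|}.\tag{4}$$

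We split the edges of $H$ into graphs $H_0,H_1$ such that, for $b\in\{0,1\}$ and all $X,Z$,
$$\mathrm{adj}_b(X,Z)\ge d|X||Z|/(2N)-3\sqrt d\,N.\tag{5}$$
A random split works. By (4) and Hoeffding's inequality, each of these $2\cdot4^N$ conditions fails with probability at most $e^{-4N}$.

**The graph.** Call the vertices of the cube $\{0,1\}^N$ *junctions* and its $S=N2^{N-1}$ edges *segments*. The *type* of a segment is the coordinate that it changes. Two segments with a common junction $w$ are *neighbours* if their types are adjacent in $H_b$, where $b$ is the parity of $w$.

Each segment has one even and one odd end. It therefore has exactly one neighbour for each $H$-neighbour of its type. If $2r+1$ is less than the girth, a ball of radius $r$ in the neighbour graph is a tree whose segments have distinct types.

To obtain $\Gamma$, replace each segment by a path of $L\ge1$ vertices. For each two neighbours, join their end vertices at the common junction. Then $\Gamma$ has maximum degree at most $d+1$, and $|E|\le dLS$.

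**The first $N$ timestamps.** All hubs and ties will lie on the horizontal axis. Choose signs $s_i[t]\in\{\pm1\}$ for $i,t\in[N]$, and put $s_{w,i}=(-1)^{w_i}s_i$. At time $t$, the $j$-th hub of the segment of type $i$ at $w$, counted from $w$, is at
$$L\sum_{i'}w_{i'}s_{i'}[t]+(j-\tfrac12)\,s_{w,i}[t].$$
Counting from the other end gives the same position. Each tie is midway between its hubs, so (L1) holds.

The segment *leaves* $w$ at time $t$ if $s_{w,i}[t]=1$, and *enters* $w$ otherwise. It leaves one of its ends and enters the other. Two neighbours are *aligned* if one enters their common junction and the other leaves it. In that case the position increases by 1 at each step along the first segment, across the joining edge, and along the second.

**The remaining timestamps.** Colour each hub by its segment and its index modulo 4. Add $O(\log S)=O(N)$ timestamps, at each of which every colour receives a bit. By Chernoff's bound we can choose the bits so that any four distinct colours show each of the 16 patterns on at least $1/32$ of these timestamps. A hub with bit $y$ is put at $y$. A tie whose hubs have bits $y,y'$ is put at $\frac32(y+y')-1$. Again (L1) holds.

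To check (L2) and (L3), compare $\tau_{uv}$ with a hub or tie other than $\tau_u,\tau_v,\tau_{uv}$. Three or four vertices are involved.

- If two of them have the same colour, they are not adjacent, and their hubs are at least 4 apart on the first $N$ timestamps. There the two trajectories are at least 3 apart.
- Otherwise, use the pattern in which only $u$ and $v$ have bit 1. The distance is then at least $3/2$, and it equals 3 for the tie of a disjoint edge.

At most $2d+1$ edges meet $uv$. We thus have a $\beta$-layout with constant $\beta$ and $m_0=O(N)$ timestamps.

### D. Long Routes Survive Deletions

A *route at time $t$* is a sequence of segments in which each one enters the junction that the next one leaves, and consecutive ones are neighbours.

*Lemma 4:* The signs can be chosen so that the following holds. Within any set of at least $3S/4$ segments there is, for each $t\in[N]$, a family of disjoint routes at time $t$. Summed over $t$, these families use at least $3NS/8$ segments and have $O(\sqrt N\,S)$ routes.

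PROOF. *Step 1: finding a core.* Repeatedly discard a segment that has fewer than $d/100$ remaining neighbours at one of its ends, and charge it to that end. Let $X$ be the set of types charged to a junction of parity $b$. The order of removal shows that $\mathrm{adj}_b(X,X)\le d|X|/50$. By (5), $|X|\le N/8$ for large $d$. So at most $2^NN/8=S/4$ segments are discarded.

What remains is a *core*: a set $K$ of at least $S/2$ segments, each with at least $d/100$ neighbours in $K$ at each end.

*Step 2: erosion.* Fix a core $K$ and a time $t$. Let $K_0=K$. Let $K_r$ consist of the segments of $K_{r-1}$ that have, at each end, at least $d/1000$ aligned neighbours in $K_{r-1}$. The segments of $K_{r-1}\setminus K_r$ *die in round $r$*.

Let $R$ be the least integer with $d^{8R}\ge\sqrt N$. For large $N$, we have $d^{4R}\le\sqrt N$, and $2R+1$ is less than the girth. We claim that, for independent uniform signs, every segment $p$ satisfies
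$$\Pr[p\text{ dies in round }r]\le d^{-8r}\qquad(1\le r\le R).\tag{6}$$

This event depends only on $K$ and on the alignments in the ball of radius $r$ around $p$. Root this tree at $p$. Its types are distinct, so the alignments of its edges are independent fair coins.

Call a segment *0-strong* if it is in $K$. Call it *$j$-strong* if it is in $K$ and has, at each end, at least $d/1000$ aligned $(j-1)$-strong children. We use this only when its depth plus $j$ is at most $r$. By induction, a $j$-strong segment is $(j-1)$-strong and lies in $K_j$.

Assume inductively that members of $K$ are $(j-1)$-strong with probability at least $1/2$. Take a segment of $K$ and ignore one prescribed child. At each end it still has at least $d/100-2$ children in $K$. Each of them is aligned and $(j-1)$-strong independently, with probability at least $1/4$. By Chernoff's bound, the probability that some end has fewer than $d/1000$ such children is $e^{-\Omega(d)}\le d^{-9}$, where the constant in the exponent is absolute. In particular, the induction continues.

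A segment that dies in round $j\ge2$ has a neighbour that died in round $j-1$. So if $p$ dies in round $r$, there is a downward path $p=p_r,\dots,p_1$ in $K$ on which $p_j$ dies in round $j$. At some end, each $p_j$ has fewer than $d/1000$ aligned $(j-1)$-strong children off the path. For a fixed path these $r$ events involve disjoint coins, and each has probability at most $d^{-9}$. There are at most $d^r$ paths, and (6) follows.

*Step 3: balance, for all cores at once.* Fix a junction $w$. For $r\ge1$, let $I^r_{i,t}$ indicate that its segment of type $i$ dies in round $r$ at time $t$. Let $I^0_{i,t}$ indicate that this segment is in $K$. We choose the signs so that, for all $w$, all cores and all $0\le r\le R$,
$$\sum_t\Big|\sum_is_{w,i}[t]\,I^r_{i,t}\Big|=O(d^{-r}N^{3/2}),\tag{7}$$
$$\sum_{i,t}I^r_{i,t}\le d^{-8r}N^2+O(d^{-r}N^{3/2}).\tag{8}$$

Split the types greedily into at most $2d^{2r}$ classes, so that types in a class are more than $2r$ apart in $H$. Fix a class and a vector $y\in\{\pm1\}^N$. Consider the variables $y_t\,s_{w,i}[t]\,I^r_{i,t}$, with $i$ in the class and $t\in[N]$.

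These variables depend on disjoint sets of signs, so they are independent. They have mean zero, because reversing all signs preserves alignments. They are bounded by 1, and their total variance is at most $N^2d^{-8r}$, by (6) for $r\ge1$ and trivially for $r=0$. The variables $I^r_{i,t}-\mathbb E I^r_{i,t}$ have the same properties. By Bernstein's inequality, each of the two sums exceeds
$$Nd^{-4r}\sqrt{2\Lambda}+\Lambda,\qquad\text{where }\Lambda=10Nd^r,$$
with probability at most $e^{-\Lambda}$.

These sums depend on $K$ only through its intersection with $N$ balls, each of at most $2d^r$ segments. Counting junctions, vectors $y$, classes and such intersections, the number of sums to control is at most
$$2^N\cdot(2^N+1)\cdot2d^{2r}\cdot2^{2Nd^r}\le e^{\Lambda/2}.$$
As $\sum_re^{-5Nd^r}<1$, some choice of signs controls all of them. Adding over the classes gives a deviation of $O(d^{-3r/2}N^{3/2}+d^{3r}N)$. Since $d^{4r}\le\sqrt N$, maximizing over $y$ gives (7), and the centred sums give (8).

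*Step 4: matching.* Fix $t$ and $w$. Let $\mathrm{In}$ and $\mathrm{Out}$ be the segments of $K_{R-1}$ that enter and leave $w$, identified with their types. Let $z$ be the number of them that die in round $R$. Consider the bipartite graph of neighbours between $\mathrm{In}$ and $\mathrm{Out}$.

Let $X\subseteq\mathrm{In}$ and $X^*\subseteq\mathrm{Out}$ form an independent set. By symmetry assume $|X|\le|X^*|$. Then (5) gives $|X|\le\sqrt6\,d^{-1/4}N$.

Let $X'\subseteq X$ consist of the segments that survive round $R$, and let $Z$ be their set of neighbours in $\mathrm{Out}$. If $|Z|<|X'|$, then (4) gives
$$d|X'|/1000\le\mathrm{adj}(X',Z)\le(\sqrt6\,d^{3/4}+2\sqrt d)\,|X'|,$$
which is false for large $d$. So $|Z|\ge|X'|\ge|X|-z$. Since $Z$ is disjoint from $X^*$, every independent set has size at most $\max\{|\mathrm{In}|,|\mathrm{Out}|\}+z$.

By König's theorem, some matching leaves at most $\big||\mathrm{In}|-|\mathrm{Out}|\big|+2z$ segments unmatched at $w$. Summed over $t$, this is $O(N^{3/2})$. For the first term, use (7) with $r<R$, since membership in $K_{R-1}$ has indicator $I^0-I^1-\dots-I^{R-1}$. For the second, use (8) with $r=R$.

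At each time the matchings join the segments of $K_{R-1}$ into routes. No cycle arises, because the position increases along a route. The total number of routes is $O(2^NN^{3/2})=O(\sqrt N\,S)$.

Finally, by (8), each junction sees at most $2d^{-8}N^2+O(N^{3/2})\le N^2/8$ deaths over all times and rounds $1,\dots,R$. Each death is seen at two junctions, so there are at most $NS/8$ deaths. The routes thus use at least $NS/2-NS/8=3NS/8$ segments. □

PROOF OF THEOREM 1, LOWER BOUND. By Section VI-B we may assume that $h$ exceeds a large constant. Choose an available order $N=\Theta(h)$ with $m_0\le m$ and $dN2^N\le\sqrt{n/k}$. Put
$$L=\lceil\varepsilon^{-1/2}N^{-1/4}\rceil.$$
Since $n\ge k/\varepsilon$, we have $L\le2\sqrt{n/k}$, and so $|D_\Gamma|\le kdLS\le n$.

Take the signs of Lemma 4, and apply Lemma 3 to any $(k,1-\varepsilon)$-anonymous translation of $D_\Gamma$, of mean distortion $\eta$. Discard every segment that contains an endpoint of a broken edge. This discards $O(\eta LS)$ segments. If it discards more than $S/4$, then $\eta=\Omega(1/L)$.

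Otherwise Lemma 4 applies to the remaining segments, and each of its routes is a chain. We obtain $M=O(\sqrt N\,S)$ chains, disjoint at each time, with at least $3LNS/8$ vertices in total. By (3) and Cauchy–Schwarz,
$$\sum_{v,t}|f_v[t]|\ge\frac\varepsilon4\Big(\frac{(3LNS/8)^2}{M}-M\Big)=\Omega(\varepsilon L^2N^{3/2}S).$$
Item 1 of Lemma 3 bounds the same sum by $O(\eta NLS)$. Hence $\eta=\Omega(\varepsilon L\sqrt N)$. By the choice of $L$, both cases give $\eta=\Omega(\min\{1,\varepsilon^{1/2}N^{1/4}\})$.

To reach exactly $m$ timestamps, repeat the block of $m_0$ timestamps $\lfloor m/m_0\rfloor$ times, and put all objects at the origin in the remaining ones. An anonymization of this database anonymizes each block. The blocks cover at least half of the timestamps, so at most a factor 2 is lost. □

## VII. CONCLUSIONS

We determined, up to absolute constants, the worst-case cost of reducing the uncertainty threshold in $(k,\delta)$-anonymity, for $k\ge3$ and $n\ge k/\varepsilon$. With disjoint anonymity sets the cost is at most $\varepsilon\delta$ per point. With the overlapping sets that the definition permits, it is of order $\delta\min\{1,\varepsilon^{1/2}h^{1/4}\}$. The same theorem describes the rounding of approximate solutions: a release that meets the threshold only up to a factor $1+\varepsilon$ can be made exact at a cost of this order, and in general no less.

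The results are worst-case statements. We made no attempt to optimize the constants, the hard databases are artificial, and we report no experiments. The price of precision on real mobility data, on trajectories confined to a road network, and in the range $n<k/\varepsilon$ remains to be determined.
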